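# Pareto fronts and rigidity of nearly (C, ε)-subconvexlike vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gutiérrez, Huerga and Novo scalarize the approximate proper solutions of a vector optimization problem by assuming that $f-f(x)$ is nearly $(C,\varepsilon)$-subconvexlike for every feasible $x$. We ask which problems satisfy this assumption. We consider compact outcome sets in Banach spaces, and closed upper images in $\mathbb R^p$ that are bounded below. The exact version of the assumption holds at all efficient points if and only if the Pareto front is the front of the convexified problem with flat holes removed. We also characterize the assumption for one positive error (in $\mathbb R^p$, for a solid cone and an outcome set with connected dense interior, provided some feasible point is not an approximate proper solution), and for all errors at once (when $C$ is the translate of the cone by an interior point). For generic smooth problems on a closed connected manifold of dimension greater than $p\ge3$, with a solid cone, it can hold for arbitrarily small positive errors only if $f$ is convexlike.

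## 1. Introduction

Linear scalarization in vector optimization relies on separation theorems, and hence on some form of convexity. The simplest requirement is that the upper image $f(S)+D$ be convex, where $f$ is the objective mapping, $S$ the feasible set and $D$ the ordering cone. In this case $f$ is called convexlike. Many relaxations have been proposed (see [5] and the references therein). One of the weakest is near subconvexlikeness [15, 16], which only asks that a closed conic hull be convex.

Gutiérrez, Huerga and Novo [10] introduced an approximate version, near $(C,\varepsilon)$-subconvexlikeness. With it they described the approximate proper solutions of Gao, Yang and Teo [6] by scalar problems, with no loss in the error. These solutions were studied further in [9, 11], and by sublinear scalarization in [7]. The description [10, Corollary 3.6] assumes that

$$\operatorname{cl}\operatorname{cone}\big(f(S)+\varepsilon C-f(x)\big)\ \text{ is convex for all } x\in S. \tag{1}$$

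For a single $x$, this condition allows very irregular sets. In (1), however, the same set has to look convex from every outcome. It is therefore natural to ask how nonconvex such a problem can be.

The results that we know do not answer this question. Implications and counterexamples between the generalized convexity classes are given in [5, 10, 15, 16]. Flores-Bazán, Hadjisavvas and Vera [4] characterize the validity of the alternative theorem at one fixed base point.

The closest geometric results concern parallel projections. Dijkstra, Goodsell and Wright [3] proved that a nonconvex compact set whose projections onto all $k$-planes are convex contains a $(k-1)$-sphere. This was extended to closed sets in [1] and to open sets of directions in [2]. In (1) the projections are central, and their centers are tied to the set itself. There may be only finitely many of them.

We give three answers, under a compactness assumption on the upper image (Definition 2.2) and for sets $C=B+D$ with $B$ compact.

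First, the exact condition holds at all efficient points if and only if the Pareto front is obtained from the convexified front by removing a relatively open, locally affine subset (Theorem 3.3). No interior point of $D$ is needed. The same structure is forced if (1) holds for arbitrarily small $\varepsilon$. It follows that such a problem is convexlike whenever its Pareto front is contractible.

Second, we characterize (1) for a single $\varepsilon>0$ in $\mathbb R^p$. Here $D$ is solid, $f(S)$ has connected dense interior, and not every feasible point is an approximate proper solution. Holes can then occur only inside facets (Theorem 4.1). For $p\ge3$ and $C=q+D$, this makes (1) equivalent to convexlikeness as soon as every strictly positive weighted sum has finitely many optimal outcomes.

Third, for $C=q+D$ with $q\in\operatorname{int}D$, we characterize the problems that satisfy (1) for every $\varepsilon>0$ (Theorem 4.5). Each of them is convexlike or has an outcome set that retracts onto a sphere.

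Section 2 contains the notation and two lemmas. Section 3 deals with the exact condition and Section 4 with positive errors. Conclusions are drawn in Section 5.

## 2. Preliminaries

Let $Y$ be a real Banach space ordered by a pointed closed convex cone $D\neq\{0\}$, so that $y\le y'$ means $y'-y\in D$. We write $D^{s+}$ for the set of continuous linear functionals that are positive on $D\setminus\{0\}$. In $\mathbb R^p$ we identify functionals with vectors, and $D^{s+}$ is open. A set is solid if it has interior points. For $M\subset Y$ we put

$$\operatorname{cone}M=\{ty:t\ge0,\ y\in M\},\qquad \operatorname{Min}M=\{y\in M: M\cap(y-D)=\{y\}\},\qquad \widehat M=\operatorname{cl}\operatorname{conv}M.$$

Given a nonempty set $S$ and $f:S\to Y$, we consider the problem

$$\min f(x)\quad\text{subject to } x\in S. \tag{P}$$

Its upper image is $H=f(S)+D$ and its Pareto front is $\operatorname{Min}f(S)=\operatorname{Min}H$. A point $x\in S$ is efficient if $f(x)$ lies in this front. We call (P) a Pareto problem if $Y=\mathbb R^p$ and $D=\mathbb R^p_+$.

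An *approximation set* is a set $C=B+D$ with $B\subset D\setminus\{0\}$ nonempty and compact (compare condition (A1) in [10]). We write $C_q=q+D$ for $q\in D\setminus\{0\}$. For $\varepsilon>0$, the set of $(C,\varepsilon)$-proper solutions [6, 10] is

$$\operatorname{Be}(f,S,C,\varepsilon)=\{x\in S:\operatorname{cl}\operatorname{cone}(f(S)+\varepsilon C-f(x))\cap(-D)=\{0\}\}.$$

**Definition 2.1.** Problem (P) satisfies $\mathrm N(C,\varepsilon)$ if $f-f(x)$ is nearly $(C,\varepsilon)$-subconvexlike on $S$ for all $x\in S$, i.e., if (1) holds. It satisfies $\mathrm N_0$ if $f-f(x)$ is nearly $D$-subconvexlike on $S$ for all efficient $x$, i.e., if $\operatorname{cl}\operatorname{cone}(H-y)$ is convex for all $y\in\operatorname{Min}H$.

**Definition 2.2.** A nonempty set $G\subset Y$ is *admissible* if there is a compact set $A$ such that one of the following holds:

(H1) $G=A+D$;

(H2) $\dim Y<\infty$, $G$ is closed and $G=G+D\subset A+D$.

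**Throughout the paper, $H$ is assumed to be admissible.** This holds if $f(S)$ is compact. It also holds for Pareto problems with closed upper image and objectives bounded below. The sets $f(S)+\varepsilon C=H+\varepsilon B$ are then admissible too.

For an admissible set $G$, $y\in Y$ and $z\in\widehat G$, we denote

$$E_G=\operatorname{Min}\widehat G,\qquad K_G(y)=\operatorname{cl}\operatorname{cone}(G-y),$$

$$V_G(z)=\{v\in Y: z\pm tv\in\widehat G\text{ for some }t>0\},\qquad F_G(z)=\widehat G\cap(z+V_G(z)).$$

The set $V_G(z)$ is a linear subspace, and $F_G(z)$ is the smallest face of $\widehat G$ containing $z$. The points of $E_G\setminus G$ are called the *missing points* of $G$. Observe that $E_G\cap G\subset\operatorname{Min}G$. We omit the subscript when $G$ is clear.

**Lemma 2.3.** *Let $G$ be admissible.*

(a) *$G$ is closed, $G=\operatorname{Min}G+D$ and $\widehat G=E+D$. In particular, $G$ is convex if and only if it has no missing points. If $u_n\in\operatorname{Min}G\cup E$ and $u_n\le y_n$ for a bounded sequence $(y_n)$, then $(u_n)$ has a convergent subsequence.*

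(b) *If $h_n\in\widehat G$, $0\le t_n\to0$ and $t_nh_n\to u$, then $u\in D$. If $y\notin G$, then $K(y)\subset\operatorname{cone}(G-y)\cup D$.*

(c) *Let $z\in E$. Then $V(z)\cap D=\{0\}$ and $F(z)\subset E$. Every ray from $z$ with direction in $V(z)\setminus\{0\}$ meets $\widehat G$ in a segment $[z,y]$, and $V(y)\subsetneq V(z)$.*

(d) *$D\subset K(y)$ for all $y\in Y$. The cone $K(y)$ is convex if and only if it contains $z-y$ for every missing point $z$.*

**Proof.** The set $\widehat A$ is compact and $\widehat G\subset\widehat A+D$.

(a) Under (H1), $\operatorname{Min}G=\operatorname{Min}A$, $\widehat G=\widehat A+D$ and $E=\operatorname{Min}\widehat A$. Under (H2), $(\widehat A+D)\cap(M-D)$ is bounded for every bounded $M$, because $D$ is closed and pointed. In both cases the assertions follow, since every point of a compact set lies above a minimal point of that set.

(b) Write $h_n=a_n+d_n$ with $a_n\in\widehat A$ and $d_n\in D$. Then $t_nd_n\to u$, so $u\in D$. Now let $y\notin G$ and $t_n(h_n-y)\to u$, with $h_n\in G$ and $t_n\geq 0$. The sequence $(t_n)$ is bounded, and we may suppose that $t_n\to t$. If $t>0$ then $u\in t(G-y)$, and if $t=0$ then $u\in D$.

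(c) The equality follows from the minimality of $z$. If $y\in F(z)$, then $z=(1-t)y'+ty$ for some $y'\in\widehat G$ and $t\in(0,1)$. Hence $y+u\in\widehat G$ implies $z+tu\in\widehat G$. This gives $y\in E$ and $V(y)\subset V(z)$. By (b), a ray from $z$ with direction $v\in V(z)\setminus\{0\}$ is not contained in $\widehat G$. At its last point $y$ in $\widehat G$ we have $v\notin V(y)$.

(d) The set $\bigcup_{t>0}t(G-y)$ is stable under addition of $D$. So is its closure $K(y)$, which contains $0$. If $K(y)$ contains $z-y$ for all missing $z$, then it contains $E+D-y=\widehat G-y$, and so it equals the convex set $\operatorname{cl}\operatorname{cone}(\widehat G-y)$. Conversely, a closed convex set containing $G-y$ contains $\widehat G-y$. □

The set of the end points $y$ in part (c) is called the *rim* of $z$ and denoted by $R(z)$. If $1\le k=\dim V(z)<\infty$, it is the relative boundary of the compact convex set $F(z)$, and hence a topological $(k-1)$-sphere.

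**Lemma 2.4.** *Let $z$ be a missing point of an admissible set $G$ with $R(z)\subset G$, and let $v\in V(z)$ and $d\in D$. Then $z-y\in K(y)$ in each of the following cases:*

(a) *$y=z+v-d$;*

(b) *$y=z+v+d$ and $z+v\notin\widehat G$.*

**Proof.** (a) If $v=0$, then $z-y\in D\subset K(y)$. Otherwise $z-tv\in R(z)$ for some $t>0$. Then $h=z-tv+td\in G$ and $h-y=(1+t)(z-y)$.

(b) There is $t\in(0,1)$ with $z+tv\in R(z)$. Then $h=z+tv+td\in G$ and $h-y=(1-t)(z-y)$. □

## 3. Exact near subconvexlikeness

In this section $E$, $K$, $V$, $F$, $R$ and the missing points refer to $H$. Thus $E$ is the Pareto front of the convexified problem.

The difficulty in using $\mathrm N_0$ is that $K(a)$ contains all tangent directions to $H$ at $a$, so a ray in this cone need not meet $H$ again. We avoid this by choosing $a$ as a nearest point to a suitable convex set. Nearest point arguments of this kind go back to Motzkin [13].

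**Lemma 3.1.** *Suppose that $\mathrm N_0$ holds. Let $z$ be a missing point and let $h\in H$ satisfy $[z,h)\cap H=\emptyset$. Then $z\in\operatorname{conv}H$, and there exists $b\in H\cap F(z)$ with $b\le h$.*

**Proof.** Fix $s\in(0,1)$. The set $Q_s=[z,z+s(h-z)]-D$ is closed, convex and disjoint from $H$. The function $\varphi=\operatorname{dist}(\cdot,Q_s)$ is continuous, convex and nondecreasing with respect to $\le$.

A minimizing sequence for $\varphi$ on $H$ can be chosen in $\operatorname{Min}H$, and it lies below a bounded sequence. By Lemma 2.3(a), $\varphi$ attains its minimum over $H$ at some $a_s\in\operatorname{Min}H$. Moreover,

$$0<\varphi(a_s)\le\varphi(h)\le(1-s)\|h-z\|. \tag{2}$$

By $\mathrm N_0$ we have $z-a_s\in K(a_s)$. So there are $t_n\ge0$ and $h_n\in H$ such that $z_n=a_s+t_n(h_n-a_s)\to z$. As $\varphi(z)=0$, we may suppose that $\varphi(z_n)<\varphi(a_s)$ for all $n$. If $t_n\ge1$, then $h_n\in(a_s,z_n]$, and convexity gives $\varphi(h_n)<\varphi(a_s)$, which is impossible. Hence we may suppose that $t_n\to t\in[0,1]$.

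If $t=0$, Lemma 2.3(b) gives $z\in a_s+D\subset H$, a contradiction. Thus $h_n$ converges to some $h'\in H$, and $z\in[a_s,h']$. This proves that $z\in\operatorname{conv}H$. With $r=\operatorname{dist}(z,H)>0$, it also gives

$$z+r\,\frac{z-a_s}{\|z-a_s\|}\in[z,h']\subset\widehat H. \tag{3}$$

Now let $s\to1$. By (2) and Lemma 2.3(a), $a_s$ converges along a sequence to a point $b\in H\cap([z,h]-D)$. A point of $[z,h]$ above $b$ belongs to $H$, so it equals $h$. Thus $b\le h$. Passing to the limit in (3) gives $b-z\in V(z)$. □

We shall use the following elementary fact. If $V$ is a finite dimensional subspace with $V\cap D=\{0\}$, then by compactness of its unit sphere there is $c\in(0,1]$ such that

$$\|v+d\|\ge c\|v\|,\qquad\forall v\in V,\ \forall d\in D. \tag{4}$$

In particular, $V+D$ is closed. Since $D$ is pointed, we also have $(V+D)\cap(V-D)=V$.

**Lemma 3.2.** *Suppose that*

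$$\widehat H\subset z+V(z)+D\quad\text{for every missing point } z. \tag{5}$$

*Then, for every missing point $z$, we have $R(z)\subset\operatorname{Min}H$ and $\dim V(z)<\infty$, and $E$ coincides with $z+V(z)$ in a neighborhood of $z$.*

**Proof.** Let $y\in R(z)$. Then $y\in E$. If $y$ were missing, (5) would give $z-y=w+d$ with $w\in V(y)\subset V(z)$ and $d\in D$. Then $d\in V(z)\cap D=\{0\}$, so $z-y\in V(y)$. This is impossible at an end point. Hence $R(z)\subset E\cap H\subset\operatorname{Min}H$.

It follows that the ball of $z+V(z)$ with center $z$ and radius $r=\operatorname{dist}(z,H)$ lies in $F(z)\subset E$. This ball is relatively compact by Lemma 2.3(a), so $\dim V(z)<\infty$.

Finally, let $e\in E$ satisfy $\|e-z\|<cr$, with $c$ as in (4). By (5), $e=z+v+d$ with $v\in V(z)$ and $d\in D$. By (4), $\|v\|<r$. Thus $z+v\in\widehat H$, and the minimality of $e$ gives $d=0$. □

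**Theorem 3.3.** *The following statements are equivalent.*

(a) *Problem (P) satisfies $\mathrm N_0$.*

(b) *$\operatorname{Min}f(S)\subset E$ and (5) holds.*

(c) *$\operatorname{Min}f(S)\subset E$, and each point of $E\setminus\operatorname{Min}f(S)$ has a neighborhood in which $E$ coincides with an affine subspace.*

*In this case, $1\le\dim V(z)<\infty$ and $R(z)\subset\operatorname{Min}f(S)$ for every missing point $z$.*

**Proof.** Observe that $E\setminus\operatorname{Min}f(S)$ is the set of missing points.

(a) ⇒ (b). Let $z$ be missing, let $y\in H$, and let $h$ be the first point of $H$ on the segment $[z,y]$. By Lemma 3.1, $h-z\in V(z)+D$. Since $y-z$ is a positive multiple of $h-z$, we obtain $H\subset z+V(z)+D$. Lemma 3.1 also shows that $\widehat H=E+D\subset\operatorname{conv}H$, and (5) follows.

Next, let $y\in\operatorname{Min}H$ and choose $z\in E$ with $z\le y$. If $z\in H$, then $y=z\in E$. Otherwise take $h$ as above. Lemma 3.1 gives $b\in H\cap F(z)$ with $b\le h\le y$. Hence $y=b\in E$.

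(b) ⇒ (a). Let $y\in\operatorname{Min}H$ and let $z$ be missing. By Lemma 3.2, $R(z)\subset H$. Write $y=z+v+d$ according to (5). If $z+v\in\widehat H$, then $d=0$ because $y\in E$, and Lemma 2.4(a) applies. Otherwise Lemma 2.4(b) applies. So $z-y\in K(y)$, and $K(y)$ is convex by Lemma 2.3(d).

(b) ⇒ (c) follows from Lemma 3.2.

(c) ⇒ (b). Suppose that $E$ coincides with $z+W$ near the missing point $z$, where $W$ is a linear subspace. Then $W\subset V(z)$. Given $y\in\widehat H$, choose $e_n\in E$ with $e_n\le z+(y-z)/n$. A subsequence converges to a point of $\widehat H$ below $z$, that is, to $z$. Hence $e_n\in z+W$ for some $n$, and so $y-z\in W+D$.

The last assertion follows from Lemma 3.2 and from the fact that $b\ne z$ in Lemma 3.1. □

The next result shows that every hole is detected by the topology of the front.

**Corollary 3.4.** *Suppose that $\mathrm N_0$ holds and let $z$ be a missing point. Then the inclusion $R(z)\to E\setminus\{z\}$ is not null-homotopic. Consequently, if $\mathrm N_0$ holds and $\operatorname{Min}f(S)$ is contractible, then $f$ is convexlike. For Pareto problems the converse is also true.*

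**Proof.** Give $V=V(z)$ an inner product. For $y\in E\setminus\{z\}$ put $\Gamma(y)=\{v\in V:z+v\le y\}$. By (4) and (5), this set is nonempty, convex and compact, and it does not contain $0$. Hence some $w_y\in V$ satisfies $\langle w_y,\cdot\rangle>0$ on $\Gamma(y)$.

The mapping $\Gamma$ is locally bounded and has closed graph, so the same inequality holds on $\Gamma(y')$ for $y'$ near $y$. A partition of unity gives a continuous mapping $w:E\setminus\{z\}\to V\setminus\{0\}$ with $\langle w(y),\cdot\rangle>0$ on $\Gamma(y)$.

For $y\in R(z)$ we have $y-z\in\Gamma(y)$. Thus $w|_{R(z)}$ is linearly homotopic in $V\setminus\{0\}$ to $y\mapsto y-z$, which is not null-homotopic. This proves the first assertion.

The second follows from $R(z)\subset\operatorname{Min}f(S)\subset E\setminus\{z\}$. For the converse, convexity of $H$ implies $\mathrm N_0$. Moreover, by Peleg's theorem [14], the set of Pareto minimal points of a closed convex subset of $\mathbb R^p$ is contractible if it is nonempty. □

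**Corollary 3.5.** *Let $f(S)$ be finite. Then $\mathrm N_0$ holds if and only if $\operatorname{Min}f(S)\subset E$ and $E$ is a union of vertices and edges of the polytope $\operatorname{conv}f(S)$. In this case the graph $E$ has no cycles.*

**Proof.** By Lemma 2.3(c), $E$ is a union of faces of the polytope. Suppose that $\mathrm N_0$ holds. A face of dimension at least two in $E$ would have a missing point in its relative interior. The rim of this point would be an infinite subset of $f(S)$, which is impossible. Each edge of $E$ contains a missing point, and by Corollary 3.4 its removal separates the ends of that edge. So there are no cycles.

The converse follows from Theorem 3.3(c), since vertices are not missing. □

Theorem 3.3 also applies to the approximate condition when the error can be made small.

**Lemma 3.6.** *If $\mathrm N(C,\varepsilon_n)$ holds for an approximation set $C$ and positive errors $\varepsilon_n\to0$, then $\mathrm N_0$ holds.*

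**Proof.** Fix $y\in f(S)$ and $b\in B$. The convex cone $\operatorname{cl}\operatorname{cone}(H+\varepsilon_nB-y)$ is contained in $K(y)$. Hence, for $h,h'\in H$ and $s,t\ge0$,

$$s(h+\varepsilon_nb-y)+t(h'+\varepsilon_nb-y)\in K(y).$$

Letting $n\to\infty$ shows that $K(y)$ contains the convex hull of $\operatorname{cone}(H-y)$. So $K(y)$ is convex. □

**Remark 3.7.** (a) Condition (5) says that, modulo the directions of a hole, every point of the hole is an ideal minimum of the whole problem.

(b) For a typical example, let $D=\mathbb R^3_+$ and let $f(S)$ be the unit sphere with finitely many disjoint open caps removed from its open negative octant. The missing points form the flat open discs spanning the caps, and $\mathrm N_0$ holds.

## 4. Positive errors

We first fix one error. We say that $f(S)\subset\mathbb R^p$ is *thick* if it contains a connected open subset of $\mathbb R^p$ that is dense in it.

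**Theorem 4.1.** *Let $Y=\mathbb R^p$ with $p\ge2$, and let $D$ be solid. Consider an approximation set $C$, $\varepsilon>0$ and $G=f(S)+\varepsilon C$. Suppose that $f(S)$ is thick and $\operatorname{Be}(f,S,C,\varepsilon)\ne S$. Then $\mathrm N(C,\varepsilon)$ holds if and only if the following two conditions are satisfied:*

(a) *$f(S)\cap\operatorname{int}\widehat G\subset\operatorname{int}G$;*

(b) *$\dim V_G(z)=p-1$ for every missing point $z$ of $G$.*

*The sufficiency requires neither thickness nor $\operatorname{Be}(f,S,C,\varepsilon)\neq S$.*

**Proof.** All the notation refers to $G$.

Suppose that (a) and (b) hold. Let $y\in f(S)$ and let $z$ be missing. By Lemma 2.3(c) and (b), $R(z)\subset G$. Fix $q\in\operatorname{int}D$. Since $q\notin V(z)$, we can write $y=z+v+sq$ with $v\in V(z)$ and $s\in\mathbb R$. If $s\le0$ or $z+v\notin\widehat G$, then $z-y\in K(y)$ by Lemma 2.4. Otherwise $y\in\operatorname{int}\widehat G$, and (a) gives $K(y)=\mathbb R^p$. By Lemma 2.3(d), $K(y)$ is convex.

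Conversely, suppose that $\mathrm N(C,\varepsilon)$ holds. If $y\in f(S)\cap\operatorname{int}\widehat G$, then $K(y)=\mathbb R^p$. So $\operatorname{cone}(G-y)$ meets $-\operatorname{int}D$, and $y\in G+\operatorname{int}D\subset\operatorname{int}G$. This proves (a).

To prove (b), for $\mu\in D^{s+}$ put

$$m_\mu=\min_{G}\mu,\qquad L_\mu=\{y:\mu(y)=m_\mu\},\qquad F_\mu=\widehat G\cap L_\mu.$$

*Step 1: if $\dim F_\mu<p-1$, then $F_\mu\subset G$.* Since $\min_B\mu>0$, some outcome satisfies $\mu(f(x))<m_\mu$. Some outcome also satisfies $\mu(f(x))>m_\mu$. Indeed, otherwise $\mu\ge0$ on $K(f(x))$ for all $x$, and so $\operatorname{Be}(f,S,C,\varepsilon)=S$. By thickness, $L_\mu$ meets $\operatorname{int}f(S)$. Hence there is $y\in f(S)\cap L_\mu$ outside $\operatorname{aff}F_\mu$. In particular, $y\notin G$.

Let $z\in F_\mu$. Then $z-y\in K(y)$. Also $z-y\notin D$, because $z\ne y$ and $\mu(z-y)=0$. By Lemma 2.3(b), the ray from $y$ through $z$ meets $G$, necessarily in a point of $F_\mu$. This ray meets $\operatorname{aff}F_\mu$ only at $z$, so $z\in G$.

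*Step 2: every $z\in F_\mu\setminus G$ is interior to $F_\mu$ relative to $L_\mu$.* We may suppose that $\|\mu\|=1$. Let $\Lambda$ be the set of unit vectors $\nu\in D^{s+}$ with $\dim F_\nu=p-1$. It is countable, since the relative interiors of these faces are disjoint nonempty open subsets of the boundary of $\widehat G$.

Let $\pi$ be the Euclidean projection onto $\widehat G$, so that $\pi(z-\mu)=z$. For $w$ in a small ball $U$ around $z-\mu$, we have $\pi(w)\notin G$ and $\pi(w)-w\in D^{s+}$. Put

$$\nu(w)=\frac{\pi(w)-w}{\|\pi(w)-w\|}.$$

Then $\pi(w)\in F_{\nu(w)}\setminus G$, and Step 1 gives $\nu(w)\in\Lambda$. The continuous mapping $\nu$ has countable range on the connected set $U$, so it is constant and equal to $\mu$. For small $v\perp\mu$, the point $\pi(z-\mu+v)$ therefore lies in $L_\mu\cap(z+v+\mathbb R\mu)=\{z+v\}$. Thus $z+v\in F_\mu$, as claimed.

It follows that $F_\mu$ contains the $(p-1)$-dimensional disc in $L_\mu$ with center $z$ and radius $\operatorname{dist}(z,G)$.

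*Step 3.* We use the Arrow–Barankin–Blackwell theorem in Hartley's form [12]: for a closed convex subset of $\mathbb R^p$ and a pointed closed convex cone $D$, the points minimizing some $\mu\in D^{s+}$ are dense in the set of minimal points.

Given a missing point $z$, choose $z_n\in F_{\mu_n}$ with $z_n\to z$. By Step 2, for large $n$ the set $\widehat G$ contains a $(p-1)$-dimensional disc with center $z_n$ and radius $\operatorname{dist}(z,G)/2$. A subsequence of these discs converges to such a disc with center $z$. Hence $\dim V(z)\ge p-1$. Equality holds because $V(z)\cap D=\{0\}$. □

**Remark 4.2.** (a) Step 1 is the counterpart, for central projections, of the idea used in [1–3] that a set with convex projections contains the low dimensional faces of its convex hull.

(b) Extreme points of $\widehat G$ belong to $G$. Hence condition (b) is automatic for $p=2$. For $p\ge3$ it is very restrictive, as the next two results show.

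**Corollary 4.3.** *Let $Y=\mathbb R^p$ with $p\ge3$, and let $D$ be solid. Suppose that $f(S)$ is thick and that $f(\operatorname{argmin}_S(\mu\circ f))$ is finite for all $\mu\in D^{s+}$. The following statements are equivalent.*

(a) *$f$ is convexlike.*

(b) *$\mathrm N(C_q,\varepsilon)$ holds for some $q\in D\setminus\{0\}$ and $\varepsilon>0$ such that $\operatorname{Be}(f,S,C_q,\varepsilon)\ne S$.*

(c) *For some approximation set $C$, $\mathrm N(C,\varepsilon)$ holds for arbitrarily small $\varepsilon>0$.*

**Proof.** Let $C=B+D$, $b\in B$ and $f(x)\in\operatorname{int}f(S)$. For small $\varepsilon$ we have $f(x)-2\varepsilon b\in f(S)$, so $x\notin\operatorname{Be}(f,S,C,\varepsilon)$. Since $f(S)+\varepsilon C_q=H+\varepsilon q$, statement (a) implies (b) and (c).

Assume (b) or (c). We claim that $\dim V_H(z)=p-1$ for every missing point $z$ of $H$. Under (b), this follows from Theorem 4.1 by translation.

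Under (c), take $\varepsilon_n\to0$ such that $\mathrm N(C,\varepsilon_n)$ holds, and put $G_n=H+\varepsilon_nB\subset H$. Choose $z_n\in E_{G_n}$ with $z_n\le z+\varepsilon_nb$. This sequence lies in $\widehat H$ and is bounded. Its cluster points lie below $z$, so $z_n\to z$. For large $n$, Theorem 4.1 and Lemma 2.3(c) give $\dim V_{G_n}(z_n)=p-1$ and $R_{G_n}(z_n)\subset G_n\subset H$. Thus $\widehat H$ contains a $(p-1)$-dimensional disc with center $z_n$ and radius $\operatorname{dist}(z,H)/2$. The claim follows in the limit.

Suppose now that $H$ has a missing point $z$. By the claim and Lemma 2.3(c), $R_H(z)\subset E_H\cap H\subset f(S)$. The hyperplane $V_H(z)$ misses the convex set $D\setminus\{0\}$, so it is the kernel of some $\mu\in D^{s+}$.

A point of $\widehat H$ at which $\mu$ is smaller than $\mu(z)$ would lie strictly below a point of $F_H(z)\subset E_H$. Hence $z$ minimizes $\mu$ on $\widehat H$. So the $(p-2)$-sphere $R_H(z)$ lies in the finite set $f(\operatorname{argmin}_S(\mu\circ f))$, a contradiction. □

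**Corollary 4.4.** *Let $S$ be a compact connected smooth manifold without boundary, of dimension $n>p\ge3$. For all $f$ in a residual subset of $C^\infty(S,\mathbb R^p)$, statements (a)–(c) of Corollary 4.3 are equivalent for every solid $D$.*

**Proof.** We use the jet and multijet transversality theorems [8, Chapter II, §4]: the jet or multijet extension of a generic smooth mapping is transversal to each member of a given countable family of submanifolds.

The 1-jets of rank $p-k$ form a submanifold of codimension $k(n-p+k)$, which is at least two for $k\ge1$. So the critical set of a generic $f$ is a closed finite union of submanifolds of codimension at least two. Its complement is connected and dense, and $f$ is open on it. Hence $f(S)$ is thick.

Next consider the $(p+1)$-tuples of 1-jets $(x_i,y_i,T_i)_{i=0}^p$ with distinct sources such that, for some unit vector $\mu$,

$$\mu\circ T_i=0,\qquad\mu(y_i-y_0)=0,\qquad i=0,\dots,p.$$

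For fixed $\mu$ these are $(p+1)n+p$ independent linear conditions, and $\mu$ has $p-1$ parameters. The set of these tuples is semialgebraic in charts. It is therefore a countable union of submanifolds of codimension at least $(p+1)n+1>\dim S^{p+1}$, and a generic multijet extension avoids it. Thus no $\mu\circ f$ with $\mu\ne0$ has more than $p$ global minimizers, and Corollary 4.3 applies. □

We now return to a Banach space $Y$, drop thickness, and impose the condition for all errors. The notation again refers to $H$.

**Theorem 4.5.** *Let $q\in D\setminus\{0\}$. If $\mathrm N(C_q,\varepsilon)$ holds for all $\varepsilon>0$, then every missing point $z$ satisfies*

$$\dim V(z)<\infty\qquad\text{and}\qquad f(S)\subset z+\big(V(z)\setminus\{0\}\big)+\mathbb R_+q. \tag{6}$$

*The converse is true if $q\in\operatorname{int}D$.*

**Proof.** The hypothesis says that $K(u-\varepsilon q)$ is convex for all $u\in f(S)$ and $\varepsilon>0$. Let $z$ be missing, and put $V=V(z)$ and $P=V+D$. By Lemma 3.6 and Theorem 3.3, $\dim V<\infty$ and $H\subset z+P$. Recall that $P$ is closed and $P\cap(-P)=V$.

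We first show that $y-z\in P\cup(-P)$ whenever $K(y)$ is convex. Otherwise $y\notin H$ and $z-y\in K(y)\setminus D$. By Lemma 2.3(b), $h=y+t(z-y)\in H$ for some $t>0$. Then $(1-t)(y-z)=h-z\in P$. This forces $t=1$ and $z\in H$, a contradiction.

Let $u\in f(S)$. The ray $\{u-z-\varepsilon q:\varepsilon\ge0\}$ starts in $P$ and lies in $P\cup(-P)$. It is not contained in $P$, since $-q\notin P$. By connectedness, it meets $V$. Hence $u=z+v+sq$ with $v\in V$ and $s\ge0$.

Suppose that $v=0$. Then $s>0$, and we can choose $\delta\in(0,s)$ with $y=z+\delta q\notin H$. The cone $K(y)$ is convex, so it contains $z-y=-\delta q\notin D$. By Lemma 2.3(b), $y-tq\in H$ for some $t>0$. Then $y\in H$, a contradiction. This proves (6).

Conversely, assume (6) for all missing points, and let $q\in\operatorname{int}D$. Since $V(z)+D$ is closed and convex, (5) holds. By Lemma 3.2, the rims of the missing points lie in $H$.

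Let $z$ be missing, write $u\in f(S)$ as $u=z+v+sq$ according to (6), and put $y=u-\varepsilon q$. If $s\le\varepsilon$ or $z+v\notin\widehat H$, then $z-y\in K(y)$ by Lemma 2.4. Otherwise $z'=z+v\in E$ and $u=z'+sq$. Since $q\notin V(z')$, condition (6) fails at $z'$, so $z'$ is not missing. Hence $y\in z'+\operatorname{int}D\subset\operatorname{int}H$ and $K(y)=Y$. Lemma 2.3(d) completes the proof. □

**Corollary 4.6.** *Let $q\in D\setminus\{0\}$ and suppose that $\mathrm N(C_q,\varepsilon)$ holds for all $\varepsilon>0$. If $f$ is not convexlike, then $f(S)$ lies in a finite dimensional affine subspace and retracts onto a sphere. In particular, $f$ is convexlike if $f(S)$ is contractible or spans an infinite dimensional subspace.*

**Proof.** Let $z$ be missing. By Lemma 3.6 and Theorem 3.3, $R(z)$ is a sphere contained in $f(S)$. Using (6), map $z+v+sq\in f(S)$ to the point of $R(z)$ on the ray $z+\mathbb R_+v$. This mapping is a retraction. □

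**Remark 4.7.** In the following examples $D=\mathbb R^3_+$, $q=(1,1,1)$, and $f$ is the identity on a compact thick set.

(a) Let

$$S_1=\{v+sq:v\perp q,\ 1\le\|v\|\le2,\ 0\le s\le1\}.$$

The missing points form the open unit disc of $q^\perp$, and (6) holds. So $\mathrm N(C_q,\varepsilon)$ holds for all $\varepsilon>0$, although $f$ is not convexlike. Thus the finiteness assumption of Corollary 4.3 cannot be dropped, and the sphere in Corollary 4.6 does occur.

(b) Choose $\delta\in(0,1/2)$ with $\delta q\notin S_1+D$, and let

$$S_2=S_1\cup\{v+sq:v\perp q,\ \|v\|\le1,\ \delta\le s\le2\delta\}.$$

The set $E$ and the missing points are the same as in (a). The point $\delta q$ is minimal in $S_2$ but is not in $E$, so $\mathrm N_0$ fails.

On the other hand, let $\varepsilon\ge2\delta$ and $G=S_2+\varepsilon C_q$. A point $v+sq\in S_2\cap\operatorname{int}\widehat G$ has $s>\varepsilon$. It therefore belongs to $S_1$ and to $\operatorname{int}G$. By Theorem 4.1, $\mathrm N(C_q,\varepsilon)$ holds. As $S_2$ is contractible, one error is not enough in Corollary 4.6.

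(c) Let $Q=[2,3]^3$, let $e_1,e_2$ be the first two unit vectors, and put

$$S_3=\operatorname{conv}(\{e_1\}\cup Q)\cup\operatorname{conv}(\{e_2\}\cup Q).$$

Here $H=\{e_1,e_2\}+D$ and $E=[e_1,e_2]$, and every outcome other than $e_1,e_2$ is interior to $H$. By Theorem 3.3, $f-f(x)$ is nearly $D$-subconvexlike for every feasible $x$. Yet by Corollary 4.3, for every approximation set $C$, the condition $\mathrm N(C,\varepsilon)$ fails for all sufficiently small $\varepsilon>0$.

It is shown in [10, Remark 2.4] that a positive error can restore near subconvexlikeness. Example (c) shows that it can also destroy it.

## 5. Conclusions

For admissible upper images, near subconvexlikeness at all efficient points differs from convexlikeness exactly by flat holes in the Pareto front. Each of these holes is topologically essential.

A small positive error can make the condition more restrictive. Under the assumptions of Theorem 4.1, holes are confined to facets. For the generic smooth problems of Corollary 4.4 and $C=q+D$, the convexity hypothesis of [10, Corollary 3.6] therefore amounts to convexlikeness, unless every feasible point is an approximate proper solution.

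These results concern hypotheses imposed at all feasible or all efficient points. They do not describe the problems covered by pointwise statements such as [10, Theorem 3.2]. We have not characterized $\mathrm N(C,\varepsilon)$ for a single error when the outcome set is not thick.
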